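# Conflict-Directed Backjumping on a Fixed Constraint Structure: Exact Worst-Case Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and van Beek (2001) compare backjumping with maintaining local consistency when the algorithms share a variable ordering. We ask how the algorithms compare when each is given its best ordering, and we answer the question for every connected constraint structure. We consider algorithms that branch on all values of a variable, record no nogoods, and explain each failure within the component where it occurs. For a fixed structure and domain size $d$, the worst-case number of nodes visited to find a solution or show that none exists is $\Theta(d^e)$, and we determine $e$ for every algorithm in their hierarchy.

With the best static ordering, maintaining strong $k$-consistency has as its exponent the *deletion distance* to treewidth less than $k$. Adding conflict-directed backjumping (CBJ) changes this to the *elimination distance*, and no dynamic ordering gives a smaller exponent. The gain from CBJ need not shrink as $k$ grows: every finite sequence of non-negative integers occurs as the gains for $k=1,2,\ldots$ on some graph. Finally, when $k\ge1$ and a fail-first heuristic chooses the variables, CBJ leaves the worst-case exponent unchanged on every connected structure.

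## 1. Introduction

A backtracking algorithm for constraint satisfaction problems (CSPs) can avoid useless search in two ways. It can look ahead, by enforcing local consistency and choosing variables well. It can also look back, by jumping from a dead-end to a variable that helped to cause it. The standard form of the second technique is conflict-directed backjumping, or CBJ (Prosser, 1993). Experiments suggest that the techniques overlap, and Bessière and Régin (1996) conjecture that CBJ is of no use once arc consistency is combined with a good variable ordering heuristic.

Chen and van Beek (2001) study this overlap. They construct a "perfect" dynamic ordering under which chronological backtracking (BT) does as well as CBJ. They also define algorithms $\mathrm{BJ}_k$, which perform backjumps of level at most $k$, and algorithms $\mathrm{MC}_k$, which maintain strong $k$-consistency, and they arrange these and the hybrids $\mathrm{MC}_k$-CBJ in a partial order. They conclude that backjumping helps less as $k$ increases. Their partial order compares algorithms under a common variable ordering, and their separating examples become easy when the variables are reordered.

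In this paper, we give each algorithm its best ordering and ask exactly how much each technique is worth. We fix the scopes of the constraints and let the relations and the domain size $d$ vary. We show that the worst-case number of nodes is $\Theta(d^e)$, with $e$ as in Table 1.

Table 1: Worst-case exponents on a connected structure under the best static variable ordering. The MAC row is for binary CSPs with at most one constraint on each pair of variables. The other rows allow any arity.

| Look-ahead | Without backjumping | With CBJ |
|---|---|---|
| none (BT) | number of variables | treedepth |
| forward checking (FC) | vertex cover number | treedepth $-\,1$ |
| arc consistency (MAC) | feedback vertex number | elimination distance to forests |
| $\mathrm{MC}_k$ | deletion distance to treewidth $<k$ | elimination distance to treewidth $<k$ |
| generalized arc consistency (GAC) | deletion distance to an acyclic incidence graph | elimination distance to an acyclic incidence graph |

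The exponent of $\mathrm{BJ}_k$ is the least value of $|S|+h$ such that deleting the variables $S$ leaves treedepth $h\le k$. The last column of the table is also the exponent under the best *dynamic* ordering, with or without backjumping. This is a worst-case converse to the perfect ordering theorem: with CBJ, one static ordering computed from the scopes achieves the exponent of the best instance-dependent dynamic ordering.

The upper bounds adapt known arguments. Our main contribution is the matching lower bounds, which are unconditional and hold for each individual structure. We then show that the difference between the two columns can vary arbitrarily with $k\ge1$, although it can rise by only $O(k\log n)$ on $n$ variables. We also show that, for $k\ge 1$ and for GAC, the difference vanishes under the heuristics *dom+deg* and *dom/deg*.

## 2. Background

In this section, we define the algorithms and the structural parameters.

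### 2.1 Constraint Structures

**Definition 1 (structure)** *A structure $H$ is a set $V$ of $n$ variables with a family of non-empty subsets of $V$, called scopes, that cover $V$. A CSP on $H$ gives each variable a finite non-empty domain and each scope a constraint. We write $\Delta$ for the largest number of scopes that contain one variable.*

The *primal graph* $G$ joins two variables if they share a scope. The *incidence graph* joins each constraint to its variables. Connectedness and components of a set $U\subseteq V$ refer to $G[U]$, and we assume throughout that $V$ is connected. A constraint *meets* $U$ if its scope does.

A *partial solution* $t$ assigns values to a set $vars(t)$ of *past* variables. The other variables are *future* variables. We write $t[X]$ for the restriction of $t$ to $X$. A partial solution is *consistent* if it satisfies every constraint whose whole scope it instantiates.

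### 2.2 Local Consistency

A *look-ahead* $L$ is GAC or one of $\mathrm{MC}_0,\mathrm{MC}_1,\ldots$. It is applied to the CSP induced by the current partial solution. We describe its outcome by strategies (Kolaitis & Vardi, 2000), which are dual to Chen and van Beek's $k$-proof-trees.

**Definition 2 (accepted, live)** *A $k$-strategy at $t$ is a non-empty family $F$ of assignments, each to at most $k$ future variables, such that (1) $t\cup s$ is consistent for every $s\in F$, (2) $F$ is closed under restriction, and (3) each member on fewer than $k$ variables extends within $F$ to any further future variable. $\mathrm{MC}_k$ accepts $t$ if there is a $k$-strategy at $t$. For $k\ge1$, a value is live at $t$ if it occurs in such a strategy. For $k=0$, all values are live.*

*GAC accepts $t$ if $t$ is consistent and the future variables have non-empty subdomains on which the CSP induced by $t$ is arc consistent. A value is live if it belongs to such a system of subdomains.*

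A partial solution that is not accepted is *rejected*. Thus $\mathrm{MC}_0$ is BT and $\mathrm{MC}_1$ is FC. On the binary CSPs of Table 1, $\mathrm{MC}_2$ is MAC.

**Definition 3 (easy set)** *A set $U\subseteq V$ is easy for $\mathrm{MC}_k$ if $G[U]$ has treewidth less than $k$, where the empty graph has treewidth $-1$. It is easy for GAC if the incidence graph has no cycle whose variables all lie in $U$.*

Subsets of easy sets are easy, and a set is easy if and only if its components are. The following facts are standard (see Chen & van Beek, 2001; Dalmau, Kolaitis, & Vardi, 2002).

**Lemma 1** *For every look-ahead:*

1. *A partial solution that extends to a solution is accepted.*
2. *If $t\cup\{x\leftarrow a\}$ is accepted, then $t$ is accepted and $a$ is live at $t$.*
3. *Let $t$ be accepted and let $K$ be an easy component of its future variables. Every live value of a variable of $K$ extends to an assignment to $K$ which, with $t$, satisfies all constraints that meet $K$.*

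**Proof** For (1), use the restrictions of the solution. For (2), take a strategy $F$ at $t\cup\{x\leftarrow a\}$ and add $s\cup\{x\leftarrow a\}$ for each $s\in F$ on fewer than $k$ variables. For GAC, give $x$ the subdomain $\{a\}$.

For (3), take a tree decomposition of $G[K]$ with bags of size at most $k$, rooted at a bag containing the given variable. Assign the bags from the root down, restricting and extending within the strategy. The future variables of each constraint lie in one bag, so the constraint is satisfied. For GAC, follow supports outwards in the incidence forest. ∎

### 2.3 Backtracking Algorithms

The nodes of the search tree are partial solutions, and the look-ahead is applied at every visited node, including the root. At an accepted node $t$, the algorithm chooses a future variable $x$ and considers the children $t\cup\{x\leftarrow a\}$ in some order. It *visits* a child only if $a$ is live. It stops at the first solution, and its cost is the number of visited nodes.

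By Lemma 1, an accepted node whose future variables form an easy set leads *directly* to a solution, with one further node for each future variable.

**Definition 4 (explanation)** *Let $t$ be accepted and let $t'=t\cup\{x\leftarrow a\}$ be rejected. An explanation for $t'$ is a set $R$ of constraints such that $t'$ is still rejected when all constraints outside $R$ are dropped. It is local if every constraint of $R$ meets the component of $V\setminus vars(t)$ that contains $x$.*

By Lemma 1(2), this covers the values that are not live. Since $t$ is accepted, $x$ occurs in $R$. Propagation does not pass between components, so tracing a failure back to the constraints that caused it gives a local explanation. Our upper bounds assume local explanations. Our lower bounds allow all explanations.

Every failed child, visited or not, *yields* a conflict set with a *level*, according to the following rules.

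- A rejected child $t'$ yields the variables of $vars(t')$ that occur in its explanation. The level is 0.
- If $t$ branches on $x$ and a child yields a set without $x$, the algorithm may *jump over* $t$. Then $t$ at once yields that set, with the same level.
- Otherwise $t$ becomes a *dead-end* when all its children have failed. It yields the union of their sets with $x$ removed. The level is one more than the largest of their levels.

The algorithm $L$ never jumps, and $L$-CBJ jumps whenever it may. $\mathrm{BJ}_k$, for $k\ge1$, has look-ahead $\mathrm{MC}_0$ and jumps whenever it may with a set of level at most $k$.

### 2.4 Structural Parameters

**Definition 5 (deletion and elimination distance)** *For $U\subseteq V$, $\mathrm{del}_L(U)$ is the least size of a set $S$ such that $U\setminus S$ is easy for $L$. The value $\mathrm{elim}_L(U)$ is 0 if $U$ is easy. Otherwise it is the maximum over the components of $U$ if $U$ is disconnected, and $1+\min_{x\in U}\mathrm{elim}_L(U\setminus\{x\})$ if $U$ is connected. A variable attaining this minimum is optimal for $U$.*

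Elimination distance is due to Bulian and Dawar (2016). It is monotone under inclusion and satisfies $\mathrm{elim}_L(U)\le |S|+\mathrm{elim}_L(U\setminus S)$. In particular, $\mathrm{elim}_L\le\mathrm{del}_L$. We use the subscript $k$ for $\mathrm{MC}_k$. The *treedepth* is $\mathrm{td}=\mathrm{elim}_0$.

**Definition 6 (exponent)** *For a structure with variables $V$, let*
$$e(L)=\mathrm{del}_L(V),\qquad e(L\text{-CBJ})=\mathrm{elim}_L(V),$$
$$e(\mathrm{BJ}_k)=\min\{\,|S|+\mathrm{td}(V\setminus S)\;:\;\mathrm{td}(V\setminus S)\le k\,\}.$$

## 3. Best Variable Orderings and Backjumping

In this section, we prove that $e(A)$ is the exact worst-case exponent of each algorithm $A$.

In previous work, upper bounds of this form are obtained from pseudo-trees (Freuder & Quinn, 1985; Bayardo & Miranker, 1995), cycle cutsets (Dechter, 1990), cutsets that leave bounded width (Rish & Dechter, 2000), and their AND/OR versions (Mateescu & Dechter, 2005). Atserias, Bulatov, and Dalmau (2007) characterize by treewidth when $k$-consistency suffices without search, which corresponds to exponent zero. Marx (2010) proves a conditional lower bound against all algorithms that is tight up to a logarithmic factor in the exponent. Bodlaender, Groenland, and Pilipczuk (2023) study the parameterized complexity of binary CSPs for several of the parameters in Table 1. Komarath, Pandey, and Rahul (2022) show that treedepth is the exact exponent in a different model, monotone arithmetic formulas.

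Section 3.1 gives the upper bounds, Section 3.2 constructs the hard instances, and Section 3.3 proves the lower bounds and the main theorem.

### 3.1 Upper Bounds

**Lemma 2** *Let $A$ be $L$, $L$-CBJ, or $\mathrm{BJ}_k$. There is a static variable ordering, depending only on $H$ and $A$, under which $A$ with local explanations visits at most $1+nd^{e(A)}$ nodes on every CSP on $H$ with domain size at most $d$.*

**Proof** For $A=L$, put a smallest deletion set first. Each of its variables is assigned at most $d^{e(A)}$ times, and an accepted node that assigns all of them leads directly to a solution.

For $A=L$-CBJ, we may assume that $V$ is not easy. Build an *elimination tree* as follows. Starting with $K=V$, choose an optimal variable $x$ for $K$ and put $K_x=K$. The children of $x$ are obtained in the same way from the components of $K\setminus\{x\}$ that are not easy. The tree has $e(A)$ levels, and the variables outside it form an easy set. Every neighbor of $K_x$ outside $K_x$ is an ancestor of $x$.

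Order the tree in preorder and put the other variables last. Each of the latter is assigned at most once. When a tree variable $x$ is chosen, its component among the future variables is $K_x$. A local explanation therefore gives a conflict set consisting of $x$ and ancestors of $x$.

We claim that a dead-end branching on $y$ yields only ancestors of $y$. Each set in its union contains $y$. If such a set comes from an explanation, we have just seen that it has the required form. Otherwise it was formed at a dead-end on a later variable $y'$, and by induction it consists of ancestors of $y'$. These include $y$, and none comes after $y$, so the others are ancestors of $y$. This proves the claim.

Let $p$ be the parent of $x$ in the elimination tree, and let $t$ be a visited node whose last variable is $p$. Suppose that a node in the subtree of $t$ branches on $x$ and yields $E$. The members of $E$ precede $x$, and they are ancestors of $x$ or of some later variable. In a preorder, this makes them ancestors of $x$, so none comes after $p$. The algorithm therefore jumps out of the subtree of $t$. Thus $x$ is chosen at most once for each assignment to $p$. By induction, a variable on level $j$ is assigned at most $d^j$ times, which gives the bound.

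For $A=\mathrm{BJ}_k$, take $S$ attaining the minimum in Definition 6. Arrange $S$ as a path, hang the $\mathrm{MC}_0$ elimination trees of the components of $V\setminus S$ from its end, and use preorder. The induction above also shows that a dead-end on $y\notin S$ yields a set whose level is at most the number of levels in the subtree of $y$. This is at most $k$, so $\mathrm{BJ}_k$ makes all the jumps used above for variables outside $S$. For the $j$th variable of $S$, the bound $d^j$ is immediate. ∎

**Lemma 3** *Every CSP on $H$ with domain size at most $d$ has a dynamic variable ordering under which $L$ visits at most $1+2nd^e$ nodes, where $e=\mathrm{elim}_L(V)$.*

**Proof** We may assume $d\ge2$. An accepted node that does not extend to a solution has an insoluble component of future variables. Take one whose elimination distance $h$ is least, and branch on an optimal variable for it. Lemma 1(3) gives $h\ge1$. Every accepted child has an insoluble component of smaller elimination distance, so the search goes at most $h$ levels below the node. This settles the insoluble case.

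At a node that extends to a solution, branch on an optimal variable $x$ of a component $K$ that is not easy. If there is no such component, the node leads directly to a solution. An accepted child that does not extend to a solution has an insoluble component inside $K\setminus\{x\}$, of elimination distance at most $e-1$. Each of the $n$ steps towards the solution therefore costs at most $d+\cdots+d^e\le2d^e$ nodes, or one node if the step is direct. ∎

### 3.2 Parity Instances

Our instances start from the parity construction of Tseitin (1968) and of Cai, Fürer, and Immerman (1992). The use of brambles to show local consistency follows Atserias et al. (2007). We make copies of the values to turn depth into size, much as substitution does for tree-like resolution (Urquhart, 2011). The usual construction has domains exponential in $\Delta$. We keep only the values of bounded weight, which makes the domains polynomial in $\Delta$.

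**Definition 7 (parity instance)** *Fix an even $w\ge2$, a positive integer $q_x$ for each variable $x$, and one constraint $C_0$. A value of $x$ is a pair $(M,i)$, where $1\le i\le q_x$ and $M$ is a set of constraints on $x$ whose size is even and at most $w$. We say that $x$ marks the members of $M$. The constraint $C_0$ holds if an odd number of variables mark it. Every other constraint holds if an even number of variables mark it.*

The total number of marks is always even, so the instance is insoluble. Each $M$ is the symmetric difference of $w$ singletons, so $|dom(x)|\le\Delta^wq_x$. The constraints ignore the index $i$. Hence, at an accepted node, each future variable $x$ has at least $q_x$ live values.

A *near-solution* is a complete assignment that violates exactly one constraint, its *defect*. Let $C_1,x_1,C_2,\ldots,x_l,C_{l+1}$ be a path in the incidence graph that starts at the defect. To *toggle* the path is to reverse, for each $j$, whether $x_j$ marks $C_j$ and whether it marks $C_{j+1}$. Provided that no variable then has more than $w$ marks, the result is a near-solution with defect $C_{l+1}$.

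**Definition 8 (hard partial solution)** *Let $U$ be non-empty and connected. A partial solution $t$ is $U$-hard if it assigns no variable of $U$ and extends to a near-solution whose defect meets $U$ and in which the variables of $U$ mark nothing.*

An assignment without marks shows that the root is $V$-hard. Restrictions of a $U$-hard partial solution are $U$-hard.

**Lemma 4** *Let $t$ be $U$-hard. Then $t$ is $U'$-hard for every non-empty connected $U'\subseteq U$. Moreover, each future variable $x\notin U$ has at least $q_x$ values $a$ such that $t\cup\{x\leftarrow a\}$ is $U$-hard.*

**Proof** Let $\alpha$ be a near-solution as in Definition 8. Since $U$ is connected, some path leads from the defect to a constraint meeting $U'$ and uses only variables of $U$. A shortest such path uses no variable of $U'$. Toggling it gives each of its variables two marks and shows that $t$ is $U'$-hard. For the second claim, take $\alpha[x]$ and vary its index. ∎

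The next lemma uses two facts about treewidth. First, a graph of treewidth at least $k$ has a *bramble* of order greater than $k$ (Seymour & Thomas, 1993). This is a family of non-empty connected vertex sets such that the union of any two is connected and every set of at most $k$ vertices is disjoint from one of them.

Second, for each $k\ge1$ there is a $\delta_k$ such that every graph of treewidth at least $k$ has a connected subgraph of treewidth at least $k$ and maximum degree at most $\delta_k$. Indeed, there are finitely many minor-minimal graphs of treewidth at least $k$ (Robertson & Seymour, 2004), and they are connected. In a minimal subgraph containing one of them as a minor, each branch set is a tree, and each leaf carries an edge to another branch set. The degrees are therefore bounded by those of the minor. An edge and a cycle give $\delta_1=1$ and $\delta_2=2$.

For $L=\mathrm{MC}_k$ with $k\ge1$, let $w_L$ be the largest even number not exceeding $\delta_k+1$. For $\mathrm{MC}_0$ and GAC, let $w_L=2$. Thus $w_L=2$ for BT, FC, MAC, and GAC.

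**Lemma 5** *Let $w\ge w_L$. If $t$ is $U$-hard and $U$ is not easy for $L$, then $L$ accepts $t$.*

**Proof** The defect in Definition 8 contains a future variable, so $t$ is consistent. This settles $\mathrm{MC}_0$.

Let $L=\mathrm{MC}_k$ with $k\ge1$. Take a connected subgraph $J$ of $G[U]$ with treewidth at least $k$ and maximum degree at most $\delta_k$. Let $W$ be its vertex set and $\mathcal B$ a bramble of $J$ of order greater than $k$. By Lemma 4, some near-solution $\alpha_0$ shows that $t$ is $W$-hard.

Define a connected subgraph $I$ of the incidence graph as follows. For each edge of $J$, choose a constraint containing both ends and join it to those two variables. Also join the defect of $\alpha_0$ to one of its variables in $W$. Let $\mathcal A$ be the set of near-solutions that agree with $\alpha_0$ outside $W$ and in which variables of $W$ mark only their neighbors in $I$. A variable has at most $\delta_k+1$ neighbors in $I$ and marks an even number of them. Hence toggling a path of $I$ that starts at the defect keeps us in $\mathcal A$.

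Let $F$ consist of all $\alpha[X]$ such that $\alpha\in\mathcal A$, $X$ is a set of at most $k$ future variables, and the defect of $\alpha$ is adjacent in $I$ to some $B\in\mathcal B$ disjoint from $X$. Since $I$ is connected, toggling from $\alpha_0$ shows that $F$ is non-empty. It is closed under restriction. Each $t\cup\alpha[X]$ is consistent, because it leaves a variable of the defect unassigned.

Now let $\alpha[X]\in F$ be witnessed by $B$, with $|X|<k$, and let $y$ be another future variable. Choose $B'\in\mathcal B$ disjoint from $X\cup\{y\}$. The set $B\cup B'$ is connected in $J$ and disjoint from $X$. So a path of $I$ that avoids $X$ leads from the defect to a constraint adjacent to $B'$. Toggling it gives $\alpha'$ with $\alpha'[X]=\alpha[X]$ and $\alpha'[X\cup\{y\}]\in F$. Thus $F$ is a $k$-strategy.

Finally, let $L$ be GAC. Take a cycle $Z$ of the incidence graph whose set of variables $W$ lies in $U$, and choose $\alpha_0$ as before. Let $I$ be $Z$ together with one edge from the defect of $\alpha_0$ to $W$. Variables have degree at most three in $I$, so we may define $\mathcal A$ and toggle as before.

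Give each future variable $x$ the subdomain of all $\alpha[x]$ such that $\alpha\in\mathcal A$ has its defect on $Z$. These subdomains are non-empty. Such an $\alpha$ supports $\alpha[x]$ in every constraint on $x$ except its defect $C$. The constraint $C$ has a neighbor $y\ne x$ on $Z$. Toggling through $y$ to the next constraint of $Z$ gives a support for $\alpha[x]$ in $C$. ∎

### 3.3 Lower Bounds

A *refutation* of a partial solution $s$ is a tree with root $s$ whose leaves are rejected by $L$. Each internal node branches on all values of one of its future variables. The next lemma is Chen and van Beek's perfect ordering construction, extended to look-ahead and with levels recorded.

**Lemma 6** *If $t$ yields a set $E$ of level $l$, then $t[E]$ has a refutation of height at most $l$ that branches only on future variables of $t$. It has no more internal nodes than there are dead-ends in the subtree of $t$.*

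**Proof** We use induction on the three rules of Section 2.3. If $E$ comes from an explanation $R$, the other past variables do not occur in $R$. So $t[E]$ is rejected using $R$ alone, and hence is rejected. If $t$ is jumped over, we reuse the refutation of the child responsible.

If $t$ is a dead-end on $x$, let the root $t[E]$ branch on $x$. The set yielded by the child with value $a$ is contained in $E\cup\{x\}$. Adding the missing assignments to every node of that child's refutation gives a refutation of $t[E]\cup\{x\leftarrow a\}$. Its leaves remain rejected by Lemma 1(2). ∎

In the next two lemmas, the CSP is a parity instance with $w\ge w_L$ and all $q_x=q$. Value orderings and explanations are arbitrary.

**Lemma 7** *Suppose that an algorithm with look-ahead $L$, under any variable ordering, visits a $U$-hard node $t$ with $\mathrm{elim}_L(U)\ge h\ge1$. Then $t$ yields a set of level at least $h$, and at least $q^h$ nodes below $t$ are visited.*

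**Proof** We first show that, for such $U$ and $h$, every refutation of a $U$-hard partial solution $s$ has height at least $h$ and at least $q^{h-1}$ internal nodes. We use induction on the refutation. By Lemma 5, $s$ is not a leaf, which settles $h=1$. Let $h\ge2$ and let $s$ branch on $x$.

If $x\notin U$, some child is $U$-hard by Lemma 4, and the induction hypothesis applies to it. If $x\in U$, some component $U'$ of $U\setminus\{x\}$ has elimination distance at least $h-1$. By Lemma 4, at least $q$ children are $U'$-hard. Each of their refutations has height at least $h-1$ and at least $q^{h-2}$ internal nodes. This completes the induction.

The CSP is insoluble, so $t$ yields some set $E$, and $t[E]$ is $U$-hard. By Lemma 6, the level is at least $h$ and the subtree of $t$ contains at least $q^{h-1}$ dead-ends. Each dead-end has at least $q$ visited children. ∎

**Lemma 8** *Let $A$ be $L$ or $\mathrm{BJ}_k$. Under every static variable ordering, $A$ visits at least $q^{e(A)}$ nodes.*

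**Proof** Let the ordering be $x_1,\ldots,x_n$. First let $A=L$ and $e=e(A)$, where we may assume $e\ge1$. Some component $U$ of $V\setminus\{x_1,\ldots,x_{e-1}\}$ is not easy. By Lemma 4, there are at least $q^{e-1}$ $U$-hard nodes at depth $e-1$. By Lemmas 5 and 1(2), they are all visited, and each has at least $q$ visited children.

Now let $A=\mathrm{BJ}_k$. If $\mathrm{td}(V)\le k$, then $e(A)\le\mathrm{td}(V)$ and we apply Lemma 7 to the root. Otherwise, let $m\ge1$ be the least size of a set whose deletion leaves treedepth at most $k$. Then $e(A)\le m+k$, and some component $U$ of $V\setminus\{x_1,\ldots,x_{m-1}\}$ has treedepth at least $k+1$.

By Lemma 7, a visited $U$-hard node yields a set of level greater than $k$, so $\mathrm{BJ}_k$ does not jump over it. It follows that all $U$-hard nodes at depth $m-1$ are visited. There are at least $q^{m-1}$ of them, and Lemma 7 gives at least $q^{k+1}$ visited nodes below each. ∎

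**Theorem 9** *Let $H$ be a connected structure, $L$ a look-ahead, and $d\ge\Delta^{w_L}$. Put $q=\lfloor d/\Delta^{w_L}\rfloor$. Let $A$ be $L$, $L$-CBJ, or, if $L=\mathrm{MC}_0$, any $\mathrm{BJ}_k$. Consider the CSPs on $H$ with domain size at most $d$.*

1. *Under one static variable ordering, $A$ with local explanations visits at most $1+nd^{e(A)}$ nodes on all of them.*
2. *On one of them, which is insoluble, $A$ visits at least $q^{e(A)}$ nodes under every static variable ordering and at least $q^{\mathrm{elim}_L(V)}$ nodes under every dynamic one. This holds for all value orderings and explanations.*
3. *Each of them has a dynamic variable ordering under which $L$ visits at most $1+2nd^{\mathrm{elim}_L(V)}$ nodes.*

**Proof** Parts 1 and 3 are Lemmas 2 and 3. For part 2, take the parity instance with $w=w_L$ and all $q_x=q$. A bound with exponent zero is trivial. Otherwise, Lemma 7 at the root gives the bound for dynamic orderings, which includes the static bound for $L$-CBJ. Lemma 8 gives the other static bounds. ∎

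The theorem also applies to growing structures. For fixed $L$ and $\varepsilon>0$, domains of size polynomial in $\Delta$ already give the lower bound $d^{(1-\varepsilon)e(A)}$.

**Example 1** *Let the constraint graph consist of $m\ge2$ disjoint triangles and one variable adjacent to all the others. The exponents of BT, FC, MAC, and $\mathrm{MC}_3$ are $3m+1$, $2m+1$, $m+1$, and $1$. With CBJ they become $4$, $3$, $2$, and $1$. The exponents of $\mathrm{BJ}_1$, $\mathrm{BJ}_2$, and $\mathrm{BJ}_3$ are $2m+2$, $m+3$, and $4$.*

## 4. Levels of Consistency and the Gain from Backjumping

In this section, we examine how the value of backjumping depends on the level of consistency.

Chen and van Beek argue that the value decreases, since $\mathrm{MC}_k$ already subsumes the backjumps of level at most $k$. Example 1 follows this pattern. We show that, for worst-case exponents under best static orderings, the pattern holds up to a logarithmic error and can fail by that much.

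**Definition 9 (gain)** *The gain at level $k$ is $g_k=\mathrm{del}_k(V)-\mathrm{elim}_k(V)$.*

By Theorem 9, adding CBJ to $\mathrm{MC}_k$ on a fixed structure divides the worst-case cost by $\Theta(d^{g_k})$.

**Theorem 10** *For every connected structure and all $0\le j<k$, we have $g_k\le g_0$ and $g_k\le g_j+k(1+\log_2n)$.*

**Proof** Let $S$ be the variables of the elimination tree for $\mathrm{MC}_k$ in Lemma 2, with $S=\emptyset$ if $V$ is easy. Then $V\setminus S$ is easy and $\mathrm{td}(V)\le\mathrm{elim}_k(V)+\mathrm{td}(V\setminus S)$. Hence
$$g_k\le\mathrm{del}_k(V)-\mathrm{td}(V)+\mathrm{td}(V\setminus S).$$
Since $\mathrm{td}(V\setminus S)\le n-|S|\le n-\mathrm{del}_k(V)$, we obtain $g_k\le n-\mathrm{td}(V)=g_0$.

A graph of treewidth less than $k$ has a set of at most $k$ vertices whose deletion leaves components of at most half its size. Therefore $\mathrm{td}(V\setminus S)\le k(1+\log_2n)$. The second inequality now follows from $\mathrm{del}_k(V)\le\mathrm{del}_j(V)$ and $\mathrm{td}(V)\ge\mathrm{elim}_j(V)$. ∎

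The *join* of disjoint graphs adds all edges between different graphs. The join of two graphs $G_1$ and $G_2$ has treewidth $\min\{\mathrm{tw}(G_1)+|G_2|,\ \mathrm{tw}(G_2)+|G_1|\}$ (Bodlaender & Möhring, 1993). Below we identify a graph with its vertex set.

**Lemma 11** *Let $G$ be the join of graphs $B_1,\ldots,B_K$, each of treewidth at least $k$, and let $n=|G|$. If $p$ is $\mathrm{del}_k$ or $\mathrm{elim}_k$, then*
$$p(G)=\min_i\,\bigl(n-|B_i|+p(B_i)\bigr).$$

**Proof** Deleting everything outside $B_i$ gives the upper bound.

For the lower bound on $\mathrm{del}_k$, let $G\setminus S$ be easy. Repeated use of the formula for joins gives an $i$ with $\mathrm{tw}(B_i\setminus S)+\rho<k$, where $\rho$ is the number of undeleted vertices outside $B_i$. Restoring a vertex raises treewidth by at most one. Since $B_i$ is not easy, $|S\cap B_i|>\rho$, and restoring $\rho$ vertices to $B_i\setminus S$ leaves it easy. Thus $|S\cap B_i|-\rho\ge\mathrm{del}_k(B_i)$. The bound follows because $|S|=n-|B_i|-\rho+|S\cap B_i|$.

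For $\mathrm{elim}_k$, delete optimal vertices until the remainder is easy or lies within one $B_i$. Let $T$ be the deleted set. The remainder is connected before each deletion, so $\mathrm{elim}_k(G)=|T|+\mathrm{elim}_k(G\setminus T)$. If $G\setminus T$ is easy, then $|T|\ge\mathrm{del}_k(G)$, and we use the first bound and $\mathrm{del}_k\ge\mathrm{elim}_k$. Otherwise
$$\mathrm{elim}_k(G)=n-|B_i|+|T\cap B_i|+\mathrm{elim}_k(B_i\setminus T)\ge n-|B_i|+\mathrm{elim}_k(B_i).\qquad∎$$

**Theorem 12** *For all non-negative integers $a_1,\ldots,a_K$, there is a connected constraint graph with $g_k=a_k$ for $1\le k\le K$. It has $2^{O(Kc)}$ vertices, where $c=K+\max_i a_i$.*

**Proof** By appending a zero if necessary, we may assume $K\ge2$. Let $B_i$ be the disjoint union of:

- one clique on $K+1$ vertices;
- $a_i$ cliques on $i+1$ vertices;
- if $i\ge2$, a chain of $2^{Kc}$ cliques on $i$ vertices, with one edge between consecutive cliques;
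- enough isolated vertices to make $|B_i|=N+ic$, for a common $N=2^{O(Kc)}$.

Let $G$ be the join of the $B_i$, and fix $k$ with $1\le k\le K$. The chain in $B_k$, if present, has treewidth $k-1$. Hence
$$\mathrm{del}_k(B_k)=K+1-k+a_k,\qquad \mathrm{elim}_k(B_k)=K+1-k,$$
and both numbers are at most $c$.

For $i>k$, no clique of the chain in $B_i$ is easy for $\mathrm{MC}_k$. Deleting a vertex from a chain of $2^l$ cliques leaves a chain of $2^{l-1}$ cliques intact. By induction, $\mathrm{del}_k(B_i)\ge\mathrm{elim}_k(B_i)\ge Kc$.

Now apply Lemma 11 to either parameter. The term with $i=k$ is at most $n-|B_k|+c$. A term with $i<k$ is at least this large, since $|B_i|\le|B_k|-c$. So is a term with $i>k$, since $|B_i|\le|B_k|+(K-1)c$ and $p(B_i)\ge Kc$. Both minima are therefore attained at $i=k$, and their difference is $a_k$. ∎

For fixed $1\le j<k$, taking $a_j=0$ and $a_k$ large shows that the logarithm in Theorem 10 is necessary.

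**Example 2** *Take the sequence $(0,a)$, the resulting graph, and its parity instance with $w=2$ and equal $q_x$. Give every algorithm its best static ordering. As $d$ grows, adding CBJ to FC saves at most a constant factor, whereas adding CBJ to MAC saves a factor of $\Theta(d^a)$.*

## 5. Fail-First Heuristics and Backjumping

In this section, we replace the best ordering by the heuristics *dom+deg* and *dom/deg*. Both are fail-first in the following sense.

**Definition 10 (fail-first)** *A variable ordering heuristic is fail-first if the number of live values of the chosen variable is always at most $\Delta$ times the minimum over the future variables.*

Bessière and Régin (1996) find that CBJ does not help MAC with such a heuristic on random problems. Chen and van Beek find large savings on some structured instances. We show that such savings never change the worst-case exponent, provided that the variables may have domains of different sizes.

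**Lemma 13** *In a parity instance, an $\{x\}$-hard node that branches on $x$ is never jumped over.*

**Proof** Whenever a node $s$ yields $E$, there is a set $R$ of constraints such that every variable of $vars(s)$ occurring in $R$ lies in $E$, and no complete assignment extending $s[E]$ satisfies $R$. For a rejected node, take its explanation and use Lemma 1(1). For a jump, keep the child's $R$. For a dead-end, take the union over the children.

Let $t$ be the given node, and suppose that a child yields a set $E$ without $x$. Then no constraint of the corresponding $R$ contains $x$. But $t$ extends to a near-solution whose defect contains $x$. This assignment extends $t[E]$ and satisfies $R$, a contradiction. ∎

**Theorem 14** *Let $L$ be GAC or $\mathrm{MC}_k$ with $k\ge1$. Fix a connected structure whose set of variables is not easy, and let $\gamma$ be the least size of a set that is not easy. Under every fail-first heuristic, both $L$ and $L$-CBJ visit $\Theta(d^{\,n-\gamma+1})$ nodes in the worst case over the CSPs with domain size at most $d$.*

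**Proof** Put $e=n-\gamma+1$. An accepted node at depth $e$ has fewer than $\gamma$ future variables and so leads directly to a solution. This gives the upper bound.

A smallest set $W$ that is not easy is connected. By growing $W$ one neighbor at a time, number the variables so that $U_i=\{x_i,\ldots,x_n\}$ is connected for all $i\le e$ and $U_e=W$. Take the parity instance with $w=w_L$ and $q_{x_i}=qb^i$, where $b=\Delta^{w+1}+1$ and $q=\lfloor d/(\Delta^wb^n)\rfloor$. At an accepted node, a future variable $x_i$ has between $qb^i$ and $\Delta^wqb^i$ live values. Every fail-first heuristic therefore follows the order $x_1,\ldots,x_n$.

For $i\le e$, call a node at depth $i-1$ *good* if it is $U_i$-hard. The root is good, and good nodes are accepted by Lemma 5. By Lemma 4, a good node at depth $i-1$ is $\{x_i\}$-hard, so it is not jumped over. If $i<e$, the same lemma gives it at least $q$ good children. Hence at least $q^{e-1}$ good nodes at depth $e-1$ are visited, and each has at least $q$ visited children. ∎

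If $V$ is easy, both algorithms visit at most $n+1$ nodes, so their exponents agree in that case too. For FC on at least two variables, the exponent in Theorem 14 is $n-1$. For MAC on a graph with a cycle, it is $n+1$ minus the girth.

## 6. Conclusion

We determined the worst-case exponent of every algorithm in Chen and van Beek's hierarchy, and of GAC and GAC-CBJ, on every connected constraint structure. Under the best static ordering, CBJ replaces a deletion distance by the corresponding elimination distance, which is also all that the best dynamic ordering achieves. The gain is largest when no consistency is maintained, but from forward checking upwards it can follow any finite pattern. Under fail-first heuristics, with at least forward checking, CBJ does not change the exponent.

These results count nodes and do not include the cost of enforcing consistency. The hard instances contain interchangeable values, and the lower bounds do not cover algorithms that exploit interchangeability, use two-way or domain-splitting branching, or record nogoods.
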